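# A Dichotomy for Group-Aware Weighted Bipartite B-Matching with Count-Based Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-aware weighted bipartite B-matching diversifies an assignment by controlling how many items of each group a user receives. We give each user–group pair an arbitrary payoff function of this count, on top of arbitrary edge weights, and determine the complexity of the problem for every family of payoffs.

The problem is solvable in strongly polynomial time if every payoff is concave apart from downward dents, of any depth, at counts no two of which are consecutive. Allowing any other payoff makes it NP-hard and, unless P = NP, rules out an approximation scheme. If users also have an overall degree bound, the boundary moves to exact concavity.

The algorithm works on arbitrary graphs with $m$ edges and computes $O(m^2)$ maximum-weight matchings. In particular, it solves the weighted general factor problem with gaps of length at most one in $O(m^5)$ arithmetic operations, for arbitrary real weights. The problem stays polynomial when some vertices carry a linear matroid constraint, over a fixed finite field or the rationals, instead of a payoff.

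**Keywords:** Bipartite Graphs, Matchings, General Factors, Complexity Dichotomy, Matroid Parity

## 1. INTRODUCTION

In weighted bipartite B-matching (WBM), users are assigned items so as to maximise total edge weight under degree bounds. Applications often need rules that degree bounds cannot express. Chen et al. [7] therefore partitioned the items into groups and studied two models. GA-WBM-D caps the number of items that a user takes from a group, and is polynomial. GA-WBM-B caps the revenue from a user–group pair, and is NP-hard.

These are two of many possible rules. A seller may refuse to ship a single unit, offer a bonus on pairs, or charge a fee for opening a category. Which rules keep the problem tractable?

We answer this for all rules that depend on the number of items taken from a group. Such a rule is a *payoff* $\varphi$: taking $d$ items adds $\varphi(d)$ to the score, and $\varphi(d)=-\infty$ forbids the count $d$. The answer is governed by one parameter, the *span* of $\varphi$. This is the length of the longest chord of the graph of $\varphi$ that passes strictly above all intermediate points. Table 1 gives examples.

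| Rule | $\varphi(0),\varphi(1),\dots$ | Span | No overall user bound | With overall user bounds |
|---|---|---|---|---|
| At most two items | $0,0,0,-\infty,\dots$ | 1 | P | P |
| Budget ceiling, equal bids | $\min(C,bd)-bd$ | 1 | P | P |
| None or at least two | $0,-\infty,0,0,\dots$ | 2 | P | NP-hard |
| Bonus on each pair | $0,0,1,1,2,\dots$ | 2 | P | NP-hard |
| None or at least three | $0,-\infty,-\infty,0,\dots$ | 3 | NP-hard | NP-hard |
| Fee for opening a group | $0,-1,-1,-1,\dots$ | $\infty$ | NP-hard | NP-hard |

*Table 1: Some payoffs and the complexity of matching with them.*

The difficult case is span two. It contains the general factor problem, in which each vertex has a set of permitted degrees with no two consecutive gaps. Cornuéjols [9] solved the feasibility version. Dudycz and Paluch [10] solved the optimisation version with integer weights, in time that depends on the weights. Shao and Živný [20] obtained a strongly polynomial algorithm for real weights when every degree set is an interval, a parity interval, or of the form $\{p,p+1,p+3\}$ or $\{p,p+2,p+3\}$. Span two also allows each gap to be replaced by its own finite penalty.

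Our algorithm cuts every edge in half, lets each vertex choose its best half-edges, and then rejoins the edges one at a time. We prove that when an edge is rejoined, all vertices but one can stay within a range of degrees that ordinary matching can handle. It then suffices to guess the exceptional vertex.

This paper makes the following contributions:

- We prove that group-aware WBM with payoffs is strongly polynomial if all payoffs have span at most two, and NP-hard as soon as one payoff of larger span is allowed (Section 3).
- We obtain the algorithm for arbitrary graphs and real weights. It covers weighted general factors for all degree sets without two consecutive gaps (Section 3.3).
- We prove that with overall degree bounds on the users, the boundary is span one (Section 4).
- We extend the algorithm to vertices with linear matroid constraints, which gives a weighted version of Szabó's theorem [21] on Recski's conjecture (Section 5).

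## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Payoffs, spans and runs

A *payoff* is a function $\varphi:\mathbb N\to\mathbb Q\cup\{-\infty\}$, where $0\in\mathbb N$. Its *domain* is the set on which it is finite. A *cap* is a payoff that is $0$ up to some bound and $-\infty$ beyond it. A payoff attached to $k$ edges is always restricted to $\{0,\dots,k\}$, and these values are listed in the input.

**Definition 1 (Span).** A *chord* of $\varphi$ is a pair $i<j$ in its domain, and its *length* is $j-i$. The chord is *clear* if
$$\varphi(t)<\varphi(i)+\frac{t-i}{j-i}\bigl(\varphi(j)-\varphi(i)\bigr)\qquad\text{for all integers } i<t<j.$$
The *span* of $\varphi$ is the supremum of the lengths of its clear chords, or $0$ if there are none.

Restricting a payoff to an initial range cannot increase its span. Span at most one means that $\varphi$ is *concave*: its domain is an interval on which successive differences do not increase. Span at most two has a similar description.

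**Lemma 1.** *A payoff $\varphi$ on $\{0,\dots,k\}$ has span at most two if and only if some concave $\psi\ge\varphi$ differs from $\varphi$ at no two consecutive counts.*

*Proof.* Suppose that the span is at most two and the domain is nonempty. Let $\psi$ be the least concave majorant of $\varphi$, equal to $-\infty$ outside the smallest interval containing the domain. It agrees with $\varphi$ at both ends of that interval, and it is affine between successive points of agreement. Two such points therefore form a clear chord, so they are at most two apart.

Conversely, a chord of length at least three has two consecutive interior counts, and $\varphi=\psi$ at one of them. Since $\psi$ is concave and $\psi\geq\varphi$ at the ends of the chord, this point lies on or above the chord. □

**Definition 2 (Run).** Join $d$ and $d+2$ whenever they form a clear chord of $\varphi$. The connected components of the domain are the *runs* of $\varphi$.

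Every run has the form $\{\alpha,\alpha+2,\dots,\beta\}$ and may be a single count. For example, the payoff that is $0$ on $\{0,2,3,5,6\}$ and $-\infty$ elsewhere has runs $\{0,2\}$, $\{3,5\}$ and $\{6\}$.

**Lemma 2.** *If $\varphi$ has span at most two and $d-2,d,d+2$ lie in one run, then $\varphi(d+2)-\varphi(d)\le\varphi(d)-\varphi(d-2)$.*

*Proof.* Adding an affine function does not change which chords are clear, so assume that $\varphi(d-2)=\varphi(d+2)=0$. If $\varphi(d)<0$, then $\varphi(d\pm1)<\varphi(d)/2<0$. The pair $d-2,d+2$ would then be a clear chord of length four. □

### 2.2 Known results

We use three published results.

**Theorem 1 (Edmonds [11], Gabow [13]).** *A maximum-weight matching in a graph with $n$ nodes and real weights can be found in strongly polynomial time, with $O(n^3)$ arithmetic operations.*

In *bounded 3-dimensional matching* (3DM-3), we are given triples from the product of three disjoint sets, with each element in at most three triples. We seek the largest number of disjoint triples.

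**Theorem 2 (Kann [16], Arora et al. [4]).** *3DM-3 is NP-hard, and has no polynomial-time approximation scheme (PTAS) unless P = NP.*

In *weighted linear matroid parity*, we are given weighted pairs of vectors, called *lines*. We seek a minimum-weight set of lines whose vectors form a basis of the space.

**Theorem 3 (Iwata, Kobayashi [14]).** *Weighted linear matroid parity is solvable in polynomial time over any fixed finite field and over $\mathbb Q$.*

## 3. GA-WBM + GROUP PAYOFFS

We define the problem and prove hardness for span at least three (Section 3.1). We then prove the sensitivity theorem (Section 3.2) and derive the algorithm (Section 3.3).

### 3.1 Problem Formulation

> **Group-Aware Weighted Bipartite B-Matching with Group Payoffs (GA-WBM-P)**
> Given a bipartite graph $((U,V),E,W)$ with positive weights, bounds $B:V\to\mathbb N$, a partition of $V$ into groups $\mathcal V_1,\mathcal V_2,\dots$, and a payoff $\varphi_{u,j}$ for each user $u$ and group $\mathcal V_j$, find $E'\subseteq E$ with at most $B(v)$ edges at each $v\in V$ that maximises
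> $$\sum_{e\in E'}W(e)+\sum_{u,j}\varphi_{u,j}\bigl(|\{(u,v)\in E':v\in\mathcal V_j\}|\bigr).$$

A solution is *feasible* if it respects the bounds and has finite score. An algorithm must report when there is none. For a set $\Gamma$ of payoffs, GA-WBM-P($\Gamma$) consists of the instances in which every payoff is a cap or belongs to $\Gamma$. Thus GA-WBM-D is GA-WBM-P($\emptyset$).

In reductions with $B(v)=1$ for all items, we may use weights of either sign. To make them positive, choose a constant $r$ larger than all their absolute values and add $r$ to every weight. Then give each item a new *reserve user*, joined only to that item by an edge of weight $r$ and with payoff zero. Every solution extends to one that assigns all items and scores $r|V|$ more. Conversely, deleting the reserve edges and restoring the weights loses at most $r|V|$.

**Theorem 4.** *If $\varphi$ has span at least three, then GA-WBM-P($\{\varphi\}$) is NP-hard and has no PTAS unless P = NP. This holds even with one group and $B(v)=1$ for all items.*

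*Proof.* Let $i,i+k$ be a clear chord with $k\ge3$ and slope $s$. Put $g(t)=\varphi(i+t)-\varphi(i)-st$. Then $g(0)=g(k)=0$, and $g(t)<0$ for $0<t<k$. Fix a rational $\varepsilon>0$ with $g(t)+\varepsilon t<0$ for $0<t<k$.

Take a 3DM-3 instance with $n$ triples and optimum $\nu$, and pad each triple with $k-3$ elements of its own. Every element becomes an item. Every padded triple becomes a user with payoff $\varphi$, joined to its $k$ elements by edges of weight $\varepsilon-s$. The user is also joined to $i$ private items by edges of weight $M$, a large constant depending only on $\varphi$ and $\varepsilon$.

Consider a feasible solution. If a user lacks a private item, replace its bundle by its private items alone. For large $M$, this increases the score. A user with all its private items and $t$ elements scores
$$iM+\varphi(i)+g(t)+\varepsilon t.$$
If $0<t<k$, dropping the elements increases the score. After these changes, the users holding elements correspond to disjoint triples. Conversely, any disjoint triples give such a solution. Hence the optimum, after making the weights positive, is
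$$n\bigl(iM+\varphi(i)\bigr)+r|V|+\varepsilon k\nu.$$
This proves NP-hardness.

Choose the constant $r$ large enough to make this expression positive. Each triple meets at most six others, so $\nu\ge n/7$, and the optimum is $O(\nu)$. A solution within $\delta$ of the optimum yields at least $\nu-\delta/(\varepsilon k)$ disjoint triples. A PTAS would therefore give one for 3DM-3. □

### 3.2 A Sensitivity Theorem

The algorithm solves a more general problem, for which weights and payoffs may be real.

> **Payoff Factor (PF)**
> Given a loopless multigraph $(N,E)$, weights $W:E\to\mathbb R$ and a payoff $\varphi_v$ for each $v\in N$, find $E'\subseteq E$ that maximises $\sum_{e\in E'}W(e)+\sum_{v\in N}\varphi_v(\deg_{E'}(v))$.

GA-WBM-P is a special case: replace each user by one vertex per group, and give each item a cap. An isolated vertex adds a constant or makes the instance infeasible, so we assume that there are none. For the rest of Section 3, all payoffs have span at most two.

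View each edge as a pair $e=\{a,b\}$ of *half-edges*, one at each end. Let $H$ be the set of all half-edges and $H_v$ the set of those at $v$. Give each half-edge $h$ a real weight $w_h$, initially half the weight of its edge. A *selection* is a set $x\subseteq H$, and its value is
$$f(x)=\sum_{h\in x}w_h+\sum_{v\in N}\varphi_v(|x\cap H_v|).$$
A selection is *feasible* if its value is finite.

For $F\subseteq E$, a selection is *$F$-consistent* if it contains both halves or neither half of each edge in $F$. The $E$-consistent selections are the solutions of PF. Let $L_F$ be the set of halves of the edges outside $F$. For *prices* $p:L_F\to\mathbb R$, write $(f+p)(x)=f(x)+\sum_{h\in x\cap L_F}p_h$.

For feasible selections $x$ and $y$, define
$$\ell_F(x,y)=|(x\triangle y)\cap L_F|,$$
$$D(x,y)=\bigl|\{v:\ |x\cap H_v|\text{ and }|y\cap H_v|\text{ lie in different runs of }\varphi_v\}\bigr|.$$
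Both functions satisfy the triangle inequality, and neither depends on the weights.

**Definition 3 (Tie).** Two distinct feasible selections form an *$F$-tie* if, for some prices $p$ on $L_F$, they are the only two maximisers of $f+p$ among the $F$-consistent selections.

We begin with a single vertex.

**Lemma 3.** *Suppose that $x\ne y$ are the only maximisers of $\varphi_v(|z|)+\sum_{h\in z}q_h$ over $z\subseteq H_v$, where $q$ is real and the maximum is finite. Then $|x\triangle y|\le2$. If $|x\triangle y|=2$, then $|x|$ and $|y|$ lie in the same run.*

*Proof.* Suppose first that there are $a\in x\setminus y$ and $b\in y\setminus x$. The sets $x-a+b$ and $y-b+a$ have the same total value as $x$ and $y$, so both are maximisers. Hence $x-a+b=y$, and $|x|=|y|$.

Otherwise, we may assume that $x\subset y$. Let $i=|x|$ and $j=|y|$, and let $\mu$ be the maximum value. Since $x$ and $y$ have equal value, the sum of $q$ over $y\setminus x$ is $\varphi_v(i)-\varphi_v(j)$. For $i<t<j$, the average value of the sets $z$ with $x\subset z\subset y$ and $|z|=t$ is therefore
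$$\mu+\varphi_v(t)-\Bigl(\varphi_v(i)+\frac{t-i}{j-i}\bigl(\varphi_v(j)-\varphi_v(i)\bigr)\Bigr).$$
This average is less than $\mu$, so $i,j$ is a clear chord. Thus $j-i\le2$, and if $j-i=2$ then $i$ and $j$ lie in one run. □

Now fix $F$ and an edge $e=\{a,b\}\notin F$. The feasible $F$-consistent selections fall into four *slices*, according to whether they meet $e$ in $\emptyset$, $\{a\}$, $\{b\}$ or $\{a,b\}$. Two slices are *adjacent* if these intersections differ in exactly one half-edge.

**Lemma 4.** *Let $p$ be prices on $L_{F+e}$. If $x$ and $y$ are the unique maximisers of $f+p$ in two adjacent slices, then they form an $F$-tie.*

*Proof.* Price the half of $e$ on which the slices differ so that $x$ and $y$ have equal value. The slices agree on the other half. Give that half a price of large absolute value, with the sign that excludes the other two slices. □

Call the weights $w$ *generic* if distinct feasible selections have distinct values. Non-generic weights lie in finitely many hyperplanes, so generic weights are dense.

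**Theorem 5.** *If the weights are generic, then every $F$-tie $x,y$ satisfies*
$$\ell_F(x,y)+D(x,y)\le2.$$

*Proof.* We use induction on $|F|$.

For $F=\emptyset$, the function $f+p$ is a sum over vertices, and its set of maximisers is a product. Since there are exactly two maximisers, they differ at exactly one vertex. By Lemma 3, either $\ell_F=1$ and $D\le1$, or $\ell_F=2$ and $D=0$.

Assume the claim for $F$. Let $e=\{a,b\}\notin F$, and let $x,y$ be an $(F+e)$-tie with prices $p$. Each of $x$ and $y$ lies in slice $\emptyset$ or slice $\{a,b\}$. There are three cases.

*Case 1: $x$ and $y$ lie in the same slice.* Prices of large absolute value on $a$ and $b$ exclude all other slices. So $x,y$ is an $F$-tie, and the claim follows from $\ell_{F+e}\le\ell_F$.

*Case 2: slices $\{a\}$ and $\{b\}$ are both empty.* With price zero on $a$ and $b$, the pair is again an $F$-tie, and the claim follows in the same way.

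*Case 3: $x$ and $y$ lie in different slices, and slice $\{a\}$ or $\{b\}$ is nonempty.* Say that slice $\{a\}$ is nonempty. Each of $x$ and $y$ is the unique maximiser of $f+p$ in its own slice. This remains true after a small perturbation of $p$, although their values may cease to be equal.

Choose the perturbation so that slice $\{a\}$ also has a unique maximiser $z$. This is possible because selections that agree on $L_{F+e}$ have different values by genericity, while any other pair has equal values only for prices in a hyperplane.

Slice $\{a\}$ is adjacent to the slices of both $x$ and $y$. By Lemma 4, both $x,z$ and $z,y$ are $F$-ties. Each pair differs in exactly one half of $e$, so the induction hypothesis gives
$$\ell_{F+e}(x,z)+D(x,z)\le1,\qquad \ell_{F+e}(z,y)+D(z,y)\le1.$$
Adding these inequalities and applying the triangle inequality completes the proof. □

The next theorem holds for arbitrary weights.

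**Theorem 6 (Sensitivity).** *Let $x$ be a feasible $F$-consistent selection of maximum value, and let $e\notin F$. If a feasible $(F+e)$-consistent selection exists, then some optimal one, $y$, satisfies $D(x,y)\le1$.*

*Proof.* If $x$ is $(F+e)$-consistent, take $y=x$. Otherwise, $x$ contains exactly one half of $e$.

Add a small $\eta>0$ to the weights in $x$ and subtract it from all other weights. This makes $x$ the unique optimal $F$-consistent selection. A further, much smaller perturbation makes the weights generic and preserves this property. Let $y$ be the optimal $(F+e)$-consistent selection for the new weights. There are finitely many selections, so for small enough perturbations $y$ is also optimal for the original weights.

Under the new weights, $x$ and $y$ are the unique maximisers of $f$ in two adjacent slices. By Lemma 4, they form an $F$-tie. They differ in a half of $e$, so $\ell_F(x,y)\ge1$. Theorem 5 now gives $D(x,y)\le1$. □

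The perturbations are used only in these proofs. The algorithm works with the given weights.

### 3.3 An Exact Algorithm for GA-WBM-P

Let $m=|E|$. Once a run is prescribed at every vertex, a variant of Tutte's gadget [22] reduces the problem to matching.

**Lemma 5.** *Given $F\subseteq E$ and a run $R_v$ of each $\varphi_v$, consider the $F$-consistent selections with $|x\cap H_v|\in R_v$ for all $v$. One maximum-weight matching computation on at most $4m$ nodes finds the best such selection or shows that none exists.*

*Proof.* Create a node for each half-edge. For each $\{a,b\}\in F$, join $a$ and $b$ by an edge of weight zero. For a vertex $v$ with $R_v=\{\alpha_v,\alpha_v+2,\dots,\beta_v\}$, do the following.

- Create $|H_v|-\alpha_v$ *inner* nodes, and join each of them to each $h\in H_v$ with weight $-w_h$.
- Add $(\beta_v-\alpha_v)/2$ disjoint *pair edges* among the inner nodes. The $t$-th has weight $\varphi_v(\alpha_v+2t)-\varphi_v(\alpha_v+2t-2)$.

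By Lemma 2, the weights of the pair edges at $v$ are non-increasing in $t$. Call a node *required* if it is an inner node or a half of an edge in $F$.

Given a matching that covers the required nodes, let $x$ consist of the half-edges not matched to inner nodes. For $\{a,b\}\in F$, each of $a$ and $b$ belongs to $x$ exactly when $ab$ is in the matching. So $x$ is $F$-consistent.

If $d=|x\cap H_v|$, then exactly $d-\alpha_v$ inner nodes of $v$ are covered by pair edges. Hence $d\in R_v$, and these pair edges weigh at most $\varphi_v(d)-\varphi_v(\alpha_v)$. The matching therefore weighs at most
$$f(x)-\sum_{h\in H}w_h-\sum_v\varphi_v(\alpha_v).$$
Conversely, every selection in the statement gives a matching of exactly this weight, by using the first $(d-\alpha_v)/2$ pair edges at each $v$.

To enforce coverage, add to each edge a bonus for each required endpoint. Take the bonus larger than twice the sum of the absolute weights. A maximum-weight matching then covers all required nodes whenever this is possible. □

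**Algorithm 1: REJOIN**

*Input:* an instance of PF whose payoffs have span at most two.
*Output:* an optimal edge set, or "infeasible".

```
1  F = ∅
2  x = an optimal ∅-consistent selection
3  if x is not feasible then return "infeasible"
4  for e ∈ E do
5      F = F + e
6      if x contains exactly one half of e then
7          for every vertex v and every run R of φ_v do
8              apply Lemma 5 with run R at v and, at every other
               vertex, the run containing its degree in x
9          if no call found a selection then return "infeasible"
10         x = the best selection found
11 return the edges whose halves lie in x
```

**Theorem 7.** *On any multigraph with real weights and payoffs of span at most two, Algorithm 1 solves PF in strongly polynomial time. It uses at most $4m^2$ matching computations and $O(m^5)$ arithmetic operations.*

*Proof.* In Line 2 the vertices are independent. For each vertex, sort its half-edges by weight and try every prefix.

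We claim that $x$ is an optimal $F$-consistent selection after every iteration. This is clear if the test in Line 6 fails. Otherwise, every selection found in Line 8 is feasible and $F$-consistent. By Theorem 6, if any feasible $F$-consistent selection exists, then one of the calls finds an optimal one. If none exists, the PF instance is infeasible. At the end $F=E$, which proves correctness.

A vertex $v$ has at most $|H_v|+1\le2|H_v|$ runs, so each iteration makes at most $4m$ calls. Each call takes $O(m^3)$ operations by Theorem 1. Its weights are computed directly from the input, so numbers do not grow between iterations. □

Theorems 4 and 7 give the dichotomy.

**Corollary 1.** *Let $\Gamma$ be any set of payoffs. If all its members have span at most two, then GA-WBM-P($\Gamma$) is solvable in strongly polynomial time. Otherwise it is NP-hard and has no PTAS unless P = NP.*

A *gap* of a set of integers is a missing integer between its minimum and its maximum. If a set has no two consecutive gaps, then the payoff that is $0$ on the set and $-\infty$ elsewhere has span at most two.

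**Corollary 2.** *Suppose that each vertex of a graph has a set of permitted degrees with no two consecutive gaps. For arbitrary real edge weights, a maximum-weight subgraph with permitted degrees can be found, or shown not to exist, in $O(m^5)$ arithmetic operations.*

## 4. GA-WBM + GROUP PAYOFFS + USER BOUNDS

GA-WBM-B also limits the total number of items that a user receives. We now add this constraint, which couples the groups of a user.

### 4.1 Problem Formulation

> **GA-WBM-P with User Bounds (GA-WBM-PU)**
> Given an instance of GA-WBM-P and bounds $B:U\to\mathbb N$, maximise the same score with at most $B(u)$ edges at each user $u$.

Define GA-WBM-PU($\Gamma$) as before. In this model, a single dent is enough for hardness.

**Theorem 8.** *If $\varphi$ is not concave, then GA-WBM-PU($\{\varphi\}$) is NP-hard and has no PTAS unless P = NP. This holds even with two groups and $B(v)=1$ for all items.*

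*Proof.* If the span is at least three, apply Theorem 4 with user bounds that never bind. Otherwise, let $i,i+2$ be a clear chord with slope $s$, and put $g(t)=\varphi(i+t)-\varphi(i)-st$. Then $g(0)=g(2)=0$ and $g(1)<0$. Fix a rational $\varepsilon>0$ with $g(1)+\varepsilon<0$.

Take a 3DM-3 instance with $n$ triples and optimum $\nu$. Its elements become items, with the first two coordinate sets in $\mathcal V_1$ and the third in $\mathcal V_2$. For each triple $T=(a,b,c)$, add an item $z_T\in\mathcal V_2$ and two users, each with overall bound $i+2$.

- User $T'$ has payoff $\varphi$ on $\mathcal V_1$. It is joined to $a$ and $b$ with weight $\varepsilon-s$ each, and to $z_T$ with weight $2\varepsilon$.
- User $T''$ has payoff $\varphi$ on $\mathcal V_2$. It is joined to $z_T$ and $c$ with weight $\varepsilon/2-s$ each.

Each user also has $i$ private items of large constant weight $M$, in the group on which it has payoff $\varphi$. Its payoff on the other group is a cap that never binds.

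As in Theorem 4, we can improve any feasible solution until every user holds all its private items. If a user then holds exactly one further item in its $\varphi$-group, dropping that item increases the score.

After these changes, measure each user's score relative to $iM+\varphi(i)$. User $T'$ earns $2\varepsilon$ if it holds either $\{a,b\}$ or $z_T$, and zero otherwise. Its bound prevents it from holding all three. User $T''$ earns $\varepsilon$ if it holds $\{z_T,c\}$, and zero otherwise.

Together the two users earn $3\varepsilon$ if $T'$ holds $\{a,b\}$ and $T''$ holds $\{z_T,c\}$. In every other case they earn at most $2\varepsilon$, which they can always obtain by giving $z_T$ to $T'$. The optimum is therefore
$$2n\bigl(iM+\varphi(i)+\varepsilon\bigr)+\varepsilon\nu.$$
Making the weights positive and arguing as at the end of Theorem 4 completes the proof. □

### 4.2 An Exact Algorithm for Concave Group Payoffs

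Concave group payoffs with user bounds can be handled by minimum-cost flow. Algorithm 1 gives more, since it permits dents in a payoff on the user's total.

**Theorem 9.** *GA-WBM-PU with concave group payoffs is solvable in strongly polynomial time. This remains true if the bounds on users and items are replaced by arbitrary payoffs of span at most two on their total degrees.*

*Proof.* We reduce to PF. Keep the users and items as vertices, with the payoffs on their total degrees.

Consider a user $u$ and a group with concave payoff $\varphi$. If the restricted domain of $\varphi$ is empty, the instance is infeasible. Otherwise, let it be $\{\alpha,\dots,\beta\}$. Move the edges between $u$ and the group from $u$ to a new vertex $g$. The payoff of $g$ is $\varphi(\alpha)$ at degree $\beta$ and $-\infty$ elsewhere.

Add vertices $s_1,\dots,s_\beta$, each with payoff $0$ at degree one and $-\infty$ elsewhere. For $t\le\alpha$, join $s_t$ only to $u$, with weight zero. For $t>\alpha$, join $s_t$ to $u$ with weight $\varphi(t)-\varphi(t-1)$, and to $g$ with weight zero.

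Suppose that $d$ of the original edges at $g$ are chosen. Then exactly $\beta-d$ edges $gs_t$ must be chosen, which is possible precisely when $\alpha\le d\le\beta$. The remaining $d$ vertices $s_t$ are matched to $u$, so $u$ sees the correct count. By concavity, it is best to match $s_1,\dots,s_d$ to $u$. These edges and the payoff of $g$ contribute exactly $\varphi(d)$.

All new payoffs have span zero, so Theorem 7 applies. □

**Corollary 3.** *GA-WBM-PU($\Gamma$) is solvable in strongly polynomial time if all members of $\Gamma$ are concave. Otherwise it is NP-hard and has no PTAS unless P = NP.*

## 5. PAYOFFS + MATROID CONSTRAINTS

Diversity can also be expressed by linear independence, for instance of the feature vectors of a user's items. We therefore allow PF to contain *matroid vertices*. Such a vertex $v$ has no payoff. Instead, it has a vector $A_h$ for each $h\in H_v$, and its chosen vectors must be linearly independent.

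**Theorem 10.** *PF with rational data is solvable in polynomial time if every vertex either has a payoff of span at most two or is a matroid vertex. The vectors must be given over a common field, either a fixed finite field or $\mathbb Q$.*

*Proof.* Regard all independent sets at a matroid vertex as forming one run, so that the vertex never contributes to $D$.

We first check the analogue of Lemma 3. Let $x\neq y$ be the only maximum-weight independent sets for some real weights. If $|x|<|y|$, there is $h\in y\setminus x$ with $x+h$ independent. The independent sets $x+h$ and $y-h$ have the same total weight as $x$ and $y$, so $x+h=y$. If $|x|=|y|$, symmetric basis exchange in the truncated matroid gives $a\in x\setminus y$ and $b\in y\setminus x$ such that $x-a+b$ and $y-b+a$ are independent. Then $x-a+b=y$. In both cases $|x\triangle y|\le2$, so Theorems 5 and 6 hold with the same proofs.

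Line 2 of Algorithm 1 uses the greedy algorithm at matroid vertices. It remains to implement Line 8.

Build the gadgets of Lemma 5 at the payoff vertices. Form a vector space with one coordinate for each gadget node and a separate direct summand for each matroid vertex. Represent a gadget node by its unit vector, and a half-edge $h$ at a matroid vertex by $A_h$. Create the following lines:

- for each edge inside a gadget, the vectors of its endpoints, with the weight of that edge;
- for each edge of $F$, the vectors of its two halves, with weight equal to the sum of $w_h$ over those of its halves that lie at matroid vertices;
- for each $h\in L_F$ at a matroid vertex, $A_h$ and the unit vector of a new coordinate, with weight $w_h$.

The vectors of a set of lines are independent exactly when no gadget node is used twice and every matroid constraint holds. Add bonuses for the required nodes as in Lemma 5. By the calculation in that lemma, a maximum-weight independent set of lines solves the subproblem.

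Finally, add a coordinate if necessary to make the dimension even, and add a zero-weight line for every pair of distinct unit vectors. Every independent set of the original lines extends to a basis by these new lines, with no change in weight. Negating the weights reduces the subproblem to Theorem 3. □

**Corollary 4.** *Let a matroid be represented over a fixed finite field or $\mathbb Q$, with rational element weights. Partition its ground set into blocks $S_1,\dots,S_k$, with payoffs $\varphi_1,\dots,\varphi_k$ of span at most two. An independent set $I$ maximising its weight plus $\sum_j\varphi_j(|I\cap S_j|)$ can be found in polynomial time.*

*Proof.* Use one matroid vertex and one payoff vertex per block. Join them by one edge for each element of the block. □

## 6. RELATED WORK

Chen et al. [7] introduced the group-aware models. They solved GA-WBM-D by total unimodularity, and showed that GA-WBM-B is NP-hard because it contains maximum budgeted allocation, whose approximability is studied in [6, 15]. Ahmed, Dickerson and Fuge [1] promote diversity through a quadratic objective. Matching with lower and upper quotas is studied by Arulselvan et al. [5], and convex costs on degrees by Apollonio and Sebő [3]. Anshelevich and Karagiozova [2] solved a related weighted problem with hyperedges of sizes two and three.

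General factors go back to Lovász [19] and Cornuéjols [9]. The closest work to ours is that of Dudycz and Paluch [10]. They showed that a non-optimal general factor can be improved while all but at most two vertices stay in their current parity intervals. Our runs generalise those intervals, and the use of a matching computation after guessing the exceptional vertices follows this line of work. Kobayashi [18] simplified their proof and extended it to jump systems, including valuated ones, under a base-orderability assumption. Shao and Živný [20] gave the strongly polynomial algorithm for the degree sets listed in Section 1.

In these results, gaps are hard constraints. Theorem 7 allows arbitrary finite penalties in their place, and Corollary 1 shows that no further count-based payoff can be added unless P = NP. To our knowledge, Corollary 2 is also the first bound for all degree sets without consecutive gaps that applies to arbitrary real weights. Szabó [21] proved Recski's conjecture, the feasibility case of Corollary 4 with hard constraints.

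PF is a valued constraint satisfaction problem in which every Boolean variable occurs twice. Feder [12] identified the role of delta-matroids in the unweighted setting, and our reductions follow the familiar pattern for constraints that are not delta-matroids. Kazda, Kolmogorov and Rolínek [17] solved the unweighted problem for even delta-matroids, and for some others by guessing a constraint whose parity changes. The first assertion of Lemma 3 says that a payoff of span at most two defines a valuated delta-matroid in the sense of Cheung, Chin, Liu and Vinzant [8]. The bound on $\ell_F$ in Theorem 5 is a valuated counterpart of the closure of delta-matroids under composition (see [17]). Tracking $D$ in the same induction is what yields the algorithm.

## 7. CONCLUSIONS

We classified group-aware WBM for all payoffs that depend on the number of items taken from a group. Unless P = NP, the tractable payoffs are exactly those of span at most two, and exactly the concave ones when users also have overall degree bounds. The algorithm applies to arbitrary graphs and combines with linear matroid constraints at other vertices.

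The classification does not cover budget ceilings with unequal bids, or general rules that depend jointly on several counts. The proof of Theorem 5 needs only a one-vertex statement like Lemma 3, but for such rules the runs need not be representable by matching gadgets. We have also not tried to optimise the $O(m^5)$ bound, which is far from practical on graphs with millions of edges.

## 8. REFERENCES

[1] F. Ahmed, J. P. Dickerson, and M. Fuge. Diverse weighted bipartite b-matching. In *Proc. IJCAI*, 2017.

[2] E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM J. Comput.*, 40(3), 2011.

[3] N. Apollonio and A. Sebő. Minconvex factors of prescribed size in graphs. *SIAM J. Discrete Math.*, 23(3), 2009.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

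[5] A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove, and J. Matuschke. Matchings with lower quotas: Algorithms and complexity. *Algorithmica*, 80(1), 2018.

[6] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.*, 39(6), 2010.

[7] C. Chen, S. Chester, V. Srinivasan, K. Wu, and A. Thomo. Group-aware weighted bipartite B-matching. In *Proc. CIKM*, 2016.

[8] N. Cheung, T. Chin, G. Liu, and C. Vinzant. Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275, 2025.

[9] G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B*, 45(2), 1988.

[10] S. Dudycz and K. Paluch. Optimal general matchings. In *Proc. WG*, 2018.

[11] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[12] T. Feder. Fanout limitations on constraint systems. *Theoret. Comput. Sci.*, 255, 2001.

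[13] H. N. Gabow. Data structures for weighted matching and extensions to b-matching and f-factors. *ACM Trans. Algorithms*, 14(3), 2018.

[14] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. *SIAM J. Comput.*, 51(2), 2022.

[15] C. Kalaitzis. An improved approximation guarantee for the maximum budgeted allocation problem. In *Proc. SODA*, 2016.

[16] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Inform. Process. Lett.*, 37(1), 1991.

[17] A. Kazda, V. Kolmogorov, and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Trans. Algorithms*, 15(2), 2019.

[18] Y. Kobayashi. Optimal general factor problem and jump system intersection. In *Proc. IPCO*, 2023.

[19] L. Lovász. The factorization of graphs. II. *Acta Math. Acad. Sci. Hungar.*, 23, 1972.

[20] S. Shao and S. Živný. A strongly polynomial-time algorithm for weighted general factors with three feasible degrees. In *Proc. ISAAC*, 2023.

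[21] J. Szabó. Matroid parity and jump systems: A solution to a conjecture of Recski. *SIAM J. Discrete Math.*, 22(3), 2008.

[22] W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canad. J. Math.*, 6, 1954.
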